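# The Price of Common-Information-Based Communication in Quasi-Classical LQG Teams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Provable methods for learning-to-communicate (LTC) with quasi-classical information structures decide who speaks from common information alone. Practical methods let each agent decide from what she has privately observed. We determine how much this restriction can cost in quasi-classical linear-quadratic-Gaussian teams with decentralized controls, when a message has a fixed price and broadcasts the sender's observation history. Suppose that the observations of the $n$ agents, whitened agent by agent, have joint covariance at least $\gamma I$. Then an open-loop schedule with linear controls is within a factor $O(\sqrt{\log(2n/\gamma)/\gamma})$ of every strategy with private triggers and nonlinear controls. Given the model, such a schedule and its controls are computed by rounding one convex program of polynomial size. For each $\gamma\le 1/2$ and all sufficiently large $n$, the factor is optimal up to a universal constant, even among closed-loop common-information-based strategies. Without the covariance condition, the loss is unbounded already for two agents and one timestep.

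## I. Introduction

In learning-to-communicate (LTC), a team optimizes its communication together with its control [1]. A typical architecture gives each agent a gate, driven by her own observations, that decides when she speaks [2]. We call such a rule a *private trigger*.

Liu, You, and Zhang [3] developed a theory of LTC based on information structures, and You and Zhang [4] treated the linear-quadratic-Gaussian (LQG) case. Both works are surveyed in [5]. They identify *quasi-classical* (QC) baseline information as a favorable setting. The algorithms of [3] also exclude private triggers, because exact optimization over them is NP-hard in finite models. The Riccati solution of [4] applies to each fixed communication schedule.

Hardness of exact optimization does not say whether the excluded strategies are much better. With private triggers, silence is informative, beliefs are no longer Gaussian, and nonlinear controls can help. This leaves two questions. *How much is lost by excluding private triggers? Can an efficient algorithm compete with them?*

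We answer both for QC LQG teams with a known model and strictly convex control costs, in which a priced message broadcasts the sender's history. The answer depends on one parameter $\gamma\in(0,1]$, a lower bound on the smallest eigenvalue of the joint covariance of the agents' whitened observations.

**Contributions.**

(i) We prove that an open-loop schedule with linear controls is within a factor $O(\sqrt{\log(2n/\gamma)/\gamma})$ of the unrestricted optimum (Theorem IV.5). Given $\gamma$, the factor is independent of the horizon, dimensions, costs, prices, and baseline delays. It is a universal constant when the agents' uncontrolled observations are independent.

(ii) We compute such a strategy from one second-order cone program whose size is polynomial in the number of agents, the horizon, and the dimensions. No schedules or beliefs are enumerated.

(iii) We prove a matching lower bound. For $\gamma\le1/2$ and $\log n\ge C\gamma^{-1}\log^2(2/\gamma)$, the worst-case loss from common-information-based communication is $\Theta(\sqrt{\log n/\gamma})$ (Corollary IV.6).

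(iv) We show that the covariance condition cannot be dropped. With two agents and one timestep, the loss can be of order $(\gamma\log(1/\gamma))^{-1/3}$ (Lemma III.1).

### I-A Related Work

**Joint communication-control optimization.** Our formulation follows [3, 4]. Our message model is narrower than theirs, since we do not price individual items of a history. We compete with all private triggers, and our running time is polynomial in the number of agents. Other approaches include regularized design of controller architectures [6] and sensor selection for a centralized LQG controller [7]. To our knowledge, no earlier work bounds the advantage of private triggers in general QC LQG teams.

**Event-triggered control.** Åström and Bernhardsson [8] compared event-based and periodic sampling for first-order systems. Optimal triggers for a single loop are studied in [9, 10]. Multi-agent analyses include a comparison of specific rules for consensus [11] and scheduling for dynamically decoupled loops [12]. Here observations may be correlated, and several agents may act on private information with coupled costs. Lemma III.1 shows that this combination can make the advantage unbounded. Its use of quantization follows the tradition of [13, 14].

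**Techniques.** The static reformulation is that of Ho and Chu [15], and linear optimality for a fixed static structure is due to Radner [16]. The information carried by selective or short messages is studied in [17, 18]. Our many-agent lower bound reports the largest of many samples, an idea used for correlation estimation in [19]. The convex program is a perspective relaxation [20, 21], and its random-offset rounding is familiar from dependent rounding [22]. We also use a discrete form of the relation between entropy and Föllmer drift [23]. The main new step, Theorem IV.3, converts an arbitrary interactive protocol with nonlinear decentralized controls into a feasible point of this program.

## II. Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$, and $|\cdot|$ for the Euclidean or Frobenius norm. The logarithm $\log$ has base two, and $\ln$ is natural. For subspaces $W'\subseteq W$, we write $W\ominus W'=W\cap W'^\perp$. The letters $c,C$ denote positive universal constants, which may change between occurrences.

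### II-A Learning-to-Communicate Formulation

**Decision-making components.** An LQG LTC problem $\mathcal L$ has $n$ agents and horizon $H$, with
$$
s_{h+1}=A_hs_h+\sum_{i}B_{i,h}a_{i,h}+\omega_{0,h},\qquad o_{i,h}=E_{i,h}s_h+\omega_{i,h}.
$$
The initial state and the noises are independent centered Gaussian vectors. Dimensions may depend on $i$ and $h$, and may be zero. The control cost is $\sum_{h=1}^H\mathcal C_h(s_h,a_h)+\mathcal C_{H+1}(s_{H+1})$. Each term is a positive semidefinite quadratic form, and $\mathcal C_h(0,a)>0$ for $a\ne0$.

**Communication components.** *Baseline sharing* makes $o_{i,t}$ common information at a fixed time $b_{i,t}\in\{t+1,\dots,H+1\}$, which is nondecreasing in $t$. The value $H+1$ means never.

For *additional sharing*, agent $i$ chooses $m_{i,h}\in\{0,1\}$. If $m_{i,h}=1$, the team pays $\lambda_{i,h}\ge0$ and $o_{i,1:h}$ becomes common information. Every agent sees $m_h$, and so also sees who stayed silent. A broadcast lets its recipients compute any function of the sender's information. Allowing other messages at the same price would therefore not improve the unrestricted optimum.

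**System evolution.** At step $h$, the agents observe, baseline sharing occurs, the agents simultaneously choose $m_h$, and then they choose $a_h$. Let $c_{h^-}$ and $c_{h^+}$ be the common information before and after additional sharing. Each contains the observations shared and the communication actions taken so far. Agent $i$ knows $\tau_{i,h^\pm}=(c_{h^\pm},o_{i,1:h})$.

**Strategies and solution concept.** A strategy $g$ consists of measurable maps
$$
m_{i,h}=g^m_{i,h}(\tau_{i,h^-}),\qquad a_{i,h}=g^a_{i,h}(\tau_{i,h^+}).
$$
Independent randomization cannot lower the optimal cost, since one can fix the random seeds.

Let $J_0$ be the optimal control cost when all observations are shared immediately and for free. Define
$$
K(g)=\sum_{i,h}\lambda_{i,h}\mathbb P_g(m_{i,h}=1),\qquad D(g)=\mathbb E_g[\text{control cost}]-J_0,\qquad J(g)=K(g)+D(g).
$$
We compare three infima of $J$:

- $J^{\rm pr}$ allows all strategies, including private triggers.
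- $J^{\rm ci}$ requires $m_h$ to be a function of $c_{h^-}$, as in [3, Assumption III.4].
- $J^{\rm ol}$ requires an open-loop schedule, meaning that $m_{1:H}$ is fixed in advance.

Clearly $0\le J^{\rm pr}\le J^{\rm ci}\le J^{\rm ol}$. We prove upper bounds on their ratios, which imply the same bounds for the total cost $J+J_0$. We prove lower bounds for the total cost, which imply the same bounds for $J$.

### II-B Information Structures of LTC

For $t<h$, the action $a_{j,t}$ *influences* $o_{i,h}$ if $E_{i,h}A_{h-1}\cdots A_{t+1}B_{j,t}\neq0$.

**Definition II.1** (Quasi-classical LTC). The problem $\mathcal L$ is QC if $b_{j,t}\le h$ whenever $a_{j,t}$ influences $o_{i,h}$ and $j\ne i$.

This is the usual partial-nestedness condition, written for our baseline model. It covers any plant with one-step delayed sharing. It also covers any baseline when actions do not affect other agents' observations.

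Let $\bar o_{i,h}$ be the *uncontrolled observation*, obtained by setting all actions to zero. Let $\bar P_{i,h}$ consist of $\bar o_{i,1:h-1}$ and all $\bar o_{j,t}$ with $b_{j,t}\le h$.

**Definition II.2** (Whitening). A whitening is a family of vectors $y_{i,h}$ such that:

(a) $y_{i,h}$ is linear in $(\bar o_{i,h},\bar P_{i,h})$, and $\bar o_{i,h}$ is almost surely linear in $(y_{i,h},\bar P_{i,h})$;

(b) for each agent $i$, the vector $y_i=y_{i,1:H}$ has identity covariance.

Applying Gram–Schmidt to each agent's uncontrolled observations, in chronological order, always gives a whitening. We write $\Sigma=\operatorname{Cov}(y)$. Its diagonal blocks are identities, so $\Sigma\preceq nI$.

## III. Lower Bounds and a Structural Assumption

Proofs for this section are in Appendix A. We first show that quasi-classicality alone does not justify excluding private triggers.

**Lemma III.1** (The loss can be unbounded). For every $\gamma\in(0,1/2]$, there is a QC problem with $n=2$, $H=1$, scalar variables, and $\lambda_{\min}(\Sigma)=\gamma$, such that
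$$
\frac{J^{\rm ci}+J_0}{J^{\rm pr}+J_0}\ge \frac{c}{(\gamma\log(1/\gamma))^{1/3}}.
$$

In this example two agents see almost the same signal and must choose almost the same action. They round their signals to a grid, and one of them speaks only near a rounding boundary. Her silence tells the other agent that they almost certainly agree. The example motivates the following assumption.

**Assumption III.2** ($\gamma$-nonredundancy). We are given a whitening with $\Sigma\succeq\gamma I$, for some $\gamma\in(0,1]$. We write $\kappa=\lambda_{\max}(\Sigma)/\gamma$, so that $1\le\kappa\le n/\gamma$.

The assumption holds in the following standard situations.

**Proposition III.3.**

(a) If the histories $\bar o_{i,1:H}$ are independent across agents, one can take $\gamma=\kappa=1$.

(b) Suppose the sensor noises are nonsingular and $\operatorname{Cov}(\bar o_{i,1:H})\preceq\Lambda\operatorname{Cov}(\omega_{i,1:H})$ for every $i$. Then one can take $\gamma=1/\Lambda$.

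(c) Suppose baseline sharing has delay one and the sensor noises are nonsingular. If $\operatorname{Cov}(\bar o_{i,h}\mid \bar o_{1:h-1})\preceq\Lambda\operatorname{Cov}(\omega_{i,h})$ for all $i,h$, then one can take $\gamma=1/\Lambda$.

For time-invariant systems, $\Lambda$ is independent of $H$ in (b) if the plant is stable, and in (c) if it is detectable.

Nonredundancy still leaves a loss that grows with the number of agents, because the identity of a speaker can carry information.

**Theorem III.4** (Many-agent lower bound). Let $\gamma\in(0,1/2]$ and $\log n\ge C\gamma^{-1}\log^2(2/\gamma)$. There is a finite-horizon QC problem with $n$ agents that satisfies Assumption III.2 and
$$
\frac{J^{\rm ci}+J_0}{J^{\rm pr}+J_0}\ge c\sqrt{\frac{\log n}{\gamma}}.
$$

## IV. Solving QC LTC Against Private Triggers

Throughout this section, $\mathcal L$ is QC and satisfies Assumption III.2. We reformulate the problem, relax it, compare the relaxation with private triggers, and round it. Proofs are in Appendices B and C.

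### IV-A An Equivalent Static Problem

The *static problem* has the same sharing rules as $\mathcal L$, with $y_{i,h}$ in place of $o_{i,h}$. Stack all actions chronologically into a vector $a$.

**Proposition IV.1** (Equivalence). Strategies can be translated in both directions between $\mathcal L$ and the static problem, preserving $(m,a)$ almost surely. Open-loop strategies with linear controls retain this form. There are matrices $G,F$, block lower triangular in time, with $G$ invertible, such that every strategy satisfies
$$
D(g)=\mathbb E|Ga+Fy|^2. \tag{IV.1}
$$

From now on we work in the static problem.

### IV-B A Convex Relaxation

Index the scalar coordinates of $y$ by $\alpha$. Each has an owner $i(\alpha)$, an observation time $t(\alpha)$, and a baseline release time $b(\alpha)=b_{i(\alpha),t(\alpha)}$.

Let $V_h$ be the space of vectors supported on time blocks $h,\dots,H$, with $V_{H+1}=\{0\}$. It is the span of the columns of $G$ belonging to actions at those times. For $t(\alpha)\le t\le b(\alpha)$, let $W_{\alpha,t}$ be the span of the columns belonging to
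$$
\{a_{i(\alpha),h}:h\ge t(\alpha)\}\ \cup\ \{a_{j,h}:j\ne i(\alpha),\ h\ge t\}.
$$
These are the actions that can use $y_\alpha$ if it becomes common information at time $t$. Note that
$$
V_t\subseteq W_{\alpha,t}\subseteq W_{\alpha,t(\alpha)}=V_{t(\alpha)}.
$$
For $t(\alpha)\le t<b(\alpha)$, let $\Delta_{\alpha,t}$ be the orthogonal projection onto $W_{\alpha,t}\ominus W_{\alpha,t+1}$. It selects the part of a response to $y_\alpha$ that requires a broadcast by time $t$.

A triple $(p,q,z)$ is *feasible* if $p_{i,h}\ge0$, the matrix $z$ has columns $z_\alpha\in V_{t(\alpha)}$, and
$$
0\le q_{\alpha,t}\le\min\Big\{1,\sum_{h=t(\alpha)}^t p_{i(\alpha),h}\Big\}\qquad\text{for } t(\alpha)\le t<b(\alpha).
$$
Here $p$ is a fractional schedule, and $z$ represents the linear rule $Ga=zy$. Define
$$
L(z)=\mathbb E|(F+z)y|^2,\qquad N(q,z)=\sum_{\alpha,t}\Big(\frac1{q_{\alpha,t}}-1\Big)|\Delta_{\alpha,t}z_\alpha|^2.
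$$
A term with $q_{\alpha,t}=0$ is zero if $\Delta_{\alpha,t}z_\alpha=0$, and infinite otherwise. The relaxation is
$$
\Phi^\star=\min_{(p,q,z)\ \rm feasible}\ \sum_{i,h}\lambda_{i,h}p_{i,h}+L(z)+\gamma N(q,z). \tag{IV.2}
$$

**Lemma IV.2** (Relaxation). Problem (IV.2) can be written as a second-order cone program of polynomial size, and $\Phi^\star\le J^{\rm ol}$.

### IV-C From Private Triggers to the Relaxation

The next theorem is the core of the paper.

**Theorem IV.3** (Linearizing a protocol). Let $g$ be any strategy with $D(g)<\infty$, and put $p_{i,h}=\mathbb P_g(m_{i,h}=1)$. For every $\varepsilon\in(0,1]$ and $r\ge2^{15}$, there is a feasible triple $(rp,q,z')$ with
$$
L(z')\le(1+\varepsilon)^2D(g),\qquad \gamma N(q,z')\le \frac{C\log(2\kappa/\varepsilon)}{r}\,D(g).
$$

The proof replaces the controls by their best linear approximation. This approximation may use observations that were seldom shared. We show that its dependence on them is small, in a sense weighted by how seldom they were shared. The estimate includes information conveyed by silence, and it can be summed over all agents and times.

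### IV-D Rounding and the Main Result

**Lemma IV.4** (Rounding). Let $(p,q,z)$ be feasible with $N(q,z)<\infty$, and let $\rho\ge1$. There is a distribution over open-loop strategies $\hat g$ with linear controls such that
$$
\mathbb P(m_{i,h}=1)\le\rho p_{i,h},\qquad \mathbb E D(\hat g)\le L(z)+N(q,z)/\rho.
$$
A strategy with cost at most $\mathbb EJ(\hat g)$ can be found deterministically in polynomially many arithmetic operations.

Our algorithm solves (IV.2) and applies Lemma IV.4 with $\rho=\gamma^{-1/2}$.

**Theorem IV.5** (Main result). Let $\mathcal L$ be a QC problem as in Section II that satisfies Assumption III.2. The algorithm returns an open-loop strategy $\hat g$ with linear controls such that
$$
J(\hat g)\le C\sqrt{\frac{\log(2\kappa)}{\gamma}}\;J^{\rm pr}\le C\sqrt{\frac{\log(2n/\gamma)}{\gamma}}\;J^{\rm pr},
\qquad J(\hat g)\le\frac{J^{\rm ol}}{\sqrt\gamma}.
$$
It uses one second-order cone program and additional arithmetic, both of size polynomial in $n$, $H$, and the dimensions. An additive error $\epsilon$ in solving the program adds at most $\epsilon/\sqrt\gamma$ to these bounds.

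*Proof.* Lemma IV.4 with $\rho=\gamma^{-1/2}$ turns any feasible point into a strategy whose cost is at most $\gamma^{-1/2}$ times its objective in (IV.2). Lemma IV.2 then gives the comparison with $J^{\rm ol}$.

For any $g$ of finite cost, apply Theorem IV.3 with $\varepsilon=1$ and $r=2^{15}\sqrt{\log(2\kappa)}$. This gives
$$
\Phi^\star\le rK(g)+4D(g)+\frac{C\log(2\kappa)}rD(g)\le C\sqrt{\log(2\kappa)}\,J(g).
$$
Take the infimum over $g$. ∎

Combining this result with Theorem III.4 and Proposition III.3(a) gives the following.

**Corollary IV.6.**

(a) Let $\gamma\le1/2$ and $\log n\ge C\gamma^{-1}\log^2(2/\gamma)$. Over QC problems with $n$ agents that satisfy Assumption III.2, the worst-case values of both $J^{\rm ci}/J^{\rm pr}$ and $J^{\rm ol}/J^{\rm pr}$ are $\Theta(\sqrt{\log n/\gamma})$, with universal constants.

(b) If a QC problem has independent uncontrolled observation histories, the algorithm finds an optimal open-loop strategy. Its cost is at most $CJ^{\rm pr}$, for any number of agents and any coupling in the cost.

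## V. Extension to Communication Budgets

Communication may be limited by budgets rather than prices. The same argument controls each agent's transmission probability at each time.

**Theorem V.1.** Let $\mathcal L$ be QC and satisfy Assumption III.2. For every strategy $g$ with $D(g)<\infty$ and every $\varepsilon\in(0,1]$, there is a distribution over open-loop strategies $\hat g$ with linear controls such that $\mathbb ED(\hat g)\le(1+\varepsilon)D(g)$ and
$$
\mathbb P(m_{i,h}=1)\le\frac{C\log(2\kappa/\varepsilon)}{\varepsilon\gamma}\,\mathbb P_g(m_{i,h}=1)\qquad\text{for all }i,h.
$$

*Proof.* Apply Theorem IV.3 with accuracy $\varepsilon/6$ and $r=C\log(2\kappa/\varepsilon)/(\varepsilon\gamma)$. For a large enough constant, $L(z')\le(1+\varepsilon/2)D(g)$ and $N(q,z')\le\varepsilon D(g)/2$. Now use Lemma IV.4 with $\rho=1$. ∎

## VI. Concluding Remarks

For nonredundant QC LQG teams with fixed-price broadcasts, a computable schedule with linear controls approximates the best protocol with private triggers. For large teams, its guarantee has the best order possible for common-information-based communication.

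Several questions remain open. For a fixed number of agents, we locate the worst-case exponent of $1/\gamma$ only between $1/3$ and $1/2$. Our constants are large and have not been optimized. We have not treated unknown models, finite Dec-POMDPs, or separate prices for parts of a history.

## Appendix A. Proofs for Section III

We use the following standard fact. If $Y$ is a centered Gaussian vector and $f$ is a square-integrable function of a subvector $Y_I$, then the $L^2$ projection of $f$ onto the linear span of $Y$ lies in the linear span of $Y_I$. Indeed, linear forms orthogonal to $Y_I$ are independent of it.

### A-A Proof of Lemma III.1

Put $\sigma^2=\gamma/(1-\gamma)$. Let $o_i=\theta+\sigma\omega_i$ for $i=1,2$, where the state $\theta$ and $\omega_1,\omega_2$ are independent standard normals. Each message costs $1$, and the control cost is
$$
\sigma^{-2}(a_1-a_2)^2+(a_1-\theta)^2.
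$$
The observations have correlation $1/(1+\sigma^2)$, so $\lambda_{\min}(\Sigma)=\gamma$. The ratio in the lemma is always at least one, so we may assume that $\sigma$ is below a small universal constant.

*Common-information-based communication.* The common information is initially empty. The team therefore either pays at least $1$ or never communicates. In the latter case, projection onto the span of $(\theta,o_1,o_2)$ lets us take $a_i=k_io_i$. The cost is then at least $k_1^2+(1-k_1)^2\ge1/2$.

*A private trigger.* Put $u=6\sigma\sqrt{\ln(1/\sigma)}$ and $\beta=u^{1/3}\le1$. Agent 1 speaks if $o_1$ is within distance $u$ of $\beta(\mathbb Z+\frac12)$, and both agents then play $o_1$. Otherwise each agent rounds her own observation to the nearest point of $\beta\mathbb Z$.

The density of $o_1$ is unimodal and bounded by one, so its sum over any translate of $\beta\mathbb Z$ is at most $2/\beta$. The probability of a message is thus at most $4u/\beta$. Also, $\mathbb E(a_1-\theta)^2\le\beta^2+2\sigma^2$.

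The actions can differ only if $|o_1-o_2|>u$, which has probability at most $2\exp(-u^2/(4\sigma^2))=2\sigma^9$. Since $|a_1-a_2|\le1+|o_1-o_2|$, Cauchy–Schwarz bounds the expected disagreement cost by $C\sigma^{5/2}$. The total cost is at most $Cu^{2/3}\le C(\gamma\log(1/\gamma))^{1/3}$. ∎

### A-B Proof of Proposition III.3

For (a), apply Gram–Schmidt to each agent separately.

For (b), write $\operatorname{Cov}(\bar o_{i,1:H})=L_iL_i^\top$ with $L_i$ lower triangular, and set $y_i=L_i^{-1}\bar o_{i,1:H}$. The sensor noises are independent of each other and of the uncontrolled state. Hence
$$
\Sigma\succeq\operatorname{diag}_i\big(L_i^{-1}\operatorname{Cov}(\omega_{i,1:H})L_i^{-\top}\big)\succeq I/\Lambda.
$$

For (c), whiten each innovation $\bar o_{i,h}-\mathbb E[\bar o_{i,h}\mid\bar o_{1:h-1}]$. These innovations are independent across time, and the argument for (b) applies at each time. ∎

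### A-C Proof of Theorem III.4

*The instance.* Let $d=\lfloor\frac12\log(n-1)\rfloor$ and $\sigma^2=16\gamma$. The state is a constant vector $\theta\sim\mathcal N(0,I_d)$. There are $4^d$ sensors, and sensor $i$ observes
$$
o_i=\langle u_i,\theta\rangle+\sigma\omega_i
$$
once, at time $1$, with independent standard normal noises. One further agent observes nothing and acts at time $H$, at cost $|a-\theta|^2/d$. Any remaining agents neither observe nor act. There is no baseline sharing, and every message costs $1/d$.

The problem is QC. If all $|u_i|^2\le8$, then $\Sigma\succeq\frac{\sigma^2}{\sigma^2+8}I\succeq\gamma I$.

*Common-information-based communication.* All communication actions are determined by observations already shared. Given the final common information, with set of speakers $I$, the covariance of $\theta$ is therefore
$$
\Big(I_d+\sigma^{-2}\sum_{i\in I}u_iu_i^\top\Big)^{-1}.
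$$
Its trace is at least $d-|I|$, and the messages cost at least $|I|/d$. Hence $J^{\rm ci}+J_0\ge1$, for every choice of the $u_i$.

*A subroutine with private triggers.* Temporarily draw the $u_i$ independently from $\mathcal N(0,I_d/d)$. They are known to all agents. Let $\hat\theta$ be the current public estimate, and put $e=\theta-\hat\theta$.

Take a fresh group of $2^d$ sensors. Conditionally on $\theta$ and the earlier groups, their residuals $o_i-\langle u_i,\hat\theta\rangle$ are independent $\mathcal N(0,v)$ variables, where $v=|e|^2/d+\sigma^2$.

The group runs through a finite decreasing list of thresholds, one per timestep, ending with $-\infty$. A sensor speaks when her residual exceeds the threshold, and the subroutine stops after the first step with a message. This always reveals the largest residual and its owner. Ties have probability zero, so a sufficiently fine and wide list makes the expected number of messages at most two.

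Write the largest residual as $\sqrt v M$, where $M$ is the maximum of $2^d$ standard normals. By Gaussian regression, its owner's vector is
$$
u=\frac{eM}{d\sqrt v}+\xi.
$$
Under the same conditioning, $\xi$ is centered, independent of $M$, and has covariance at most $I_d/d$. The subroutine returns the publicly known vector
$$
\hat e=\frac{d\,(\sqrt vM)\,u}{\mathbb EM^2}.
$$
Its conditional mean is $e$. The standard bounds $\mathbb EM^2\ge cd$ and $\mathbb EM^4\le Cd^2$, together with $|e|^2\le dv$, show that its conditional second moment is at most
$$
\frac{d^2v\,(\mathbb EM^4/d+\mathbb EM^2)}{(\mathbb EM^2)^2}\le C_1dv
$$
for a universal constant $C_1$.

*The protocol.* A stage runs the subroutine on $k$ fresh groups with the same $\hat\theta$, and then adds the average output to $\hat\theta$. If $\mathcal E=\mathbb E|e|^2/d$ before the stage, the error afterwards is at most $C_1(\mathcal E+\sigma^2)/k$.

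Start from $\hat\theta=0$ and $\mathcal E=1$. After $\lceil\log(1/\gamma)\rceil$ stages with $k=\lceil2C_1\rceil$, we have $\mathcal E\le\gamma+\sigma^2$. One more stage, with $k=\lceil\sqrt{\gamma d}\rceil$, gives $\mathcal E\le C\sqrt{\gamma/d}$. The controller then plays $\hat\theta$, and $H$ is the total length of the threshold lists.

The hypothesis on $n$ implies that the protocol uses at most $C\sqrt{\gamma d}\le2^d$ groups. Its expected total cost is therefore at most $C\sqrt{\gamma/d}$.

Finally, the chi-square tail bound gives $\mathbb P(\max_i|u_i|^2>8)\le4^d\exp(-2d)\le1/2$. Some fixed choice of the $u_i$ thus has all $|u_i|^2\le8$ and at most twice the expected cost. Since $d\ge c\log n$, the theorem follows. ∎

## Appendix B. Reformulation, Relaxation, and Rounding

### B-A Proof of Proposition IV.1

Call a set $I$ of agent-time pairs *closed* if, along with $(i,h)$, it contains every $(i,t)$ with $t<h$ and every $(j,t)$ with $b_{j,t}\le h$. For closed $I$, Definition II.2 and induction on time show that $\bar o_I$ and $y_I$ are linear functions of each other. The observations in $\tau_{i,h^\pm}$ form a closed set, determined by the communication actions seen so far.

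Suppose $\tau_{i,h^\pm}$ contains $o_{k,r}$ and that $a_{j,t}$ influences $o_{k,r}$. Then $t<r\le h$, and $(j,t)$ belongs to this closed set. This is immediate if $j=k$, and follows from quasi-classicality otherwise. Consequently $\tau_{j,t^+}$ is contained in $\tau_{i,h^\pm}$.

The difference $o_{k,r}-\bar o_{k,r}$ is a fixed linear function of such actions. Once the earlier strategies are fixed, an agent can therefore compute her static information from her original information, and conversely, in chronological order. Induction over the $2H$ decision steps gives both translations. For a fixed schedule and linear controls, all these computations are linear.

With all noises and the initial state set to zero, the control cost is positive definite in $a$: the first nonzero action incurs positive cost. Write this quadratic form as $|Ga|^2$, with $G$ lower triangular. Completing the square expresses the expected cost as $\mathbb E|Ga+\xi|^2$ plus a constant, where $\xi$ is linear in the initial state and the noises.

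The block $(Ga)_h$ is a function of $y_{1:h}$. Replacing $\xi_h$ by $(Fy)_h:=\mathbb E[\xi_h\mid y_{1:h}]$ therefore changes the cost only by a constant. With immediate full sharing, $a=-G^{-1}Fy$ is admissible and makes the remaining square vanish. The total constant is thus $J_0$. ∎

### B-B Proof of Lemma IV.2

For each $\alpha$, the projections $\Delta_{\alpha,t}$ have orthogonal ranges. Hence
$$
\operatorname{tr}(z\Sigma z^\top)\ge\gamma|z|^2\ge\gamma\sum_{\alpha,t}|\Delta_{\alpha,t}z_\alpha|^2.
$$
It follows that $L(z)-\gamma\sum_{\alpha,t}|\Delta_{\alpha,t}z_\alpha|^2$ is a convex quadratic. The other nonlinear terms have the form $\gamma|\Delta z|^2/q$, and are representable by rotated second-order cones. The minimum is attained, because we may restrict to $p\le1$ and the objective is lower semicontinuous and coercive in $z$.

Now fix an open-loop schedule $m$. By the projection fact in Appendix A, we may take the controls to be linear. Write $Ga=zy$. If $y_\alpha$ becomes common information at time $\tau_\alpha\le b(\alpha)$, then $z_\alpha\in W_{\alpha,\tau_\alpha}$. Taking $p=m$ and $q_{\alpha,t}=\mathbf 1\{t\ge\tau_\alpha\}$ gives $N(q,z)=0$. The objective then equals the strategy's cost. ∎

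### B-C Proof of Lemma IV.4

Draw independent uniform variables $U_i\in[0,1)$. Agent $i$ speaks at time $h$ if
$$
\Big(\rho\sum_{t<h}p_{i,t},\ \rho\sum_{t\le h}p_{i,t}\Big]
$$
contains a point of $U_i+\mathbb Z$. This has probability at most $\rho p_{i,h}$.

Let $\tau_\alpha\le b(\alpha)$ be the time at which $y_\alpha$ becomes common information. For $t(\alpha)\le t<b(\alpha)$,
$$
\pi_{\alpha,t}:=\mathbb P(\tau_\alpha\le t)=\min\Big\{1,\rho\sum_{h=t(\alpha)}^tp_{i(\alpha),h}\Big\}\ge\min\{1,\rho q_{\alpha,t}\}.
$$
Define
$$
\Xi_\alpha=\sum_t\Big(\frac{\mathbf 1\{\tau_\alpha\le t\}}{\pi_{\alpha,t}}-1\Big)\Delta_{\alpha,t}z_\alpha.
$$
Terms with $q_{\alpha,t}=0$ have $\Delta_{\alpha,t}z_\alpha=0$ and are omitted. The vector $z_\alpha+\Xi_\alpha$ has no component in the range of $\Delta_{\alpha,t}$ for $t<\tau_\alpha$, so it belongs to $W_{\alpha,\tau_\alpha}$. The linear rule $a=G^{-1}(z+\Xi)y$ is therefore admissible for the sampled schedule.

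The columns of $\Xi$ are centered, and columns with different owners are independent. Coordinates of $y$ with the same owner are orthonormal. Thus
$$
\mathbb ED(\hat g)=L(z)+\sum_\alpha\mathbb E|\Xi_\alpha|^2=L(z)+\sum_{\alpha,t}\Big(\frac1{\pi_{\alpha,t}}-1\Big)|\Delta_{\alpha,t}z_\alpha|^2.
$$
Since $\rho\ge1$, we have $1/\pi_{\alpha,t}-1\le(1/q_{\alpha,t}-1)/\rho$. This proves the bound.

Each $U_i$ produces at most $H+1$ schedules. The cost is a sum of terms that each involve at most two of the $U_i$, so its conditional expectations can be evaluated in polynomially many operations. Fix the agents' schedules one at a time, without increasing the conditional expectation. ∎

## Appendix C. Proof of Theorem IV.3

Fix $g$, and write $D=D(g)$ and $R=Ga+Fy$. By Assumption III.2, we may realize the observations as
$$
y=x+\sqrt\gamma\,w,
$$
where $w\sim\mathcal N(0,I)$ and $x\sim\mathcal N(0,\Sigma-\gamma I)$ are independent. Define
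$$
z_\alpha=\gamma^{-1/2}\mathbb E[w_\alpha Ga],\qquad T=F+z.
$$
Actions before time $t(\alpha)$ are independent of $w_\alpha$, so $z_\alpha\in V_{t(\alpha)}$.

The vector $Ty$ is the projection of $R$ onto linear functions of $y$. To see this, call that projection $T'y$. The remainder $R-T'y$ is a function of $y$ orthogonal to the linear function $\mathbb E[w\mid y]$, and hence to $w$. Thus $\sqrt\gamma\,T=\mathbb E[Rw^\top]=\sqrt\gamma\,T'$. In particular,
$$
\gamma|T|^2\le L(z)\le D. \tag{C.1}
$$

### C-A Test Variables for Silent Windows

Order each agent's coordinates chronologically, breaking ties arbitrarily. The notation $\alpha<\alpha'$ always refers to coordinates with the same owner. Put $\delta_k=2^{-k}$, and define
$$
e_k(\alpha)=\max\Big\{t:\ t(\alpha)-1\le t<b(\alpha),\ \ \sum_{h=t(\alpha)}^tp_{i(\alpha),h}\le\delta_k\Big\}.
$$
This quantity is nonincreasing in $k$. It is nondecreasing in $\alpha$, because $t(\alpha)$ and $b(\alpha)$ are.

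Call $[t(\alpha),e_k(\alpha)]$ the *window* of $(\alpha,k)$. It may be empty. Let $P_{\alpha,k}$ be the sum of $\Delta_{\alpha,t}$ over this window. It projects onto $V_{t(\alpha)}\ominus W_{\alpha,e_k(\alpha)+1}$, so its range is supported on the time blocks in the window.

Let $S_{\alpha,k}$ be the event that $i(\alpha)$ is silent throughout the window. Let $\mathcal F_\alpha$ be generated by $x$, all other agents' coordinates of $w$, and $\{w_{\alpha'}:\alpha'<\alpha\}$. Writing $S=S_{\alpha,k}$, define
$$
d_{\alpha,k}=\mathbf 1_S\frac{\mathbb E[w_\alpha\mathbf 1_S\mid\mathcal F_\alpha]}{\mathbb P(S\mid\mathcal F_\alpha)},\qquad \zeta_{\alpha,k}=w_\alpha\mathbf 1_{S^c}+d_{\alpha,k},
$$
with $0/0=0$. The first term of $\zeta_{\alpha,k}$ accounts for messages, and the second for silence.

Conditioning on $(\mathcal F_\alpha,\mathbf 1_S)$ gives
$$
\mathbb E[\zeta_{\alpha,k}Y]=\mathbb E[w_\alpha Y] \tag{C.2}
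$$
whenever $Y\in L^2$ agrees on $S$ with an $\mathcal F_\alpha$-measurable variable.

**Lemma C.1.**

(a) $\mathbb E[\zeta_{\alpha,k}P_{\alpha,k}Ga]=\sqrt\gamma\,P_{\alpha,k}z_\alpha$.

(b) The variable $\zeta_{\alpha,k}$ is orthogonal to $x$. It is orthogonal to $w_{\alpha'}$ unless $\alpha'\ge\alpha$.

(c) If $i(\alpha)\ne i(\alpha')$, then $\mathbb E[\zeta_{\alpha,k}\zeta_{\alpha',k'}]=0$ for all $k,k'$.

*Proof.* Write $i=i(\alpha)$, $e=e_k(\alpha)$, and $S=S_{\alpha,k}$. Consider a *muted run* up to time $e$, in which agent $i$ is forced to be silent from time $t(\alpha)$ onward. Since $e<b(\alpha)$, none of her observations from time $t(\alpha)$ onward is shared in this run. Its common information $c^0_{e^+}$ is therefore $\mathcal F_\alpha$-measurable. On $S$, it equals the true common information $c_{e^+}$.

The vector $P_{\alpha,k}Ga$ involves only agent $i$'s actions before $t(\alpha)$ and other agents' actions up to time $e$. On $S$, all of these agree with $\mathcal F_\alpha$-measurable variables. Equation (C.2) gives (a). Applying it to the $\mathcal F_\alpha$-measurable coordinates of $x$ and $w$ gives (b).

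For (c), induction over the window shows that
$$
S=\{g^m_{i,h}(c^0_{h^-},y_{i,1:h})=0\ \text{ for all }t(\alpha)\le h\le e\}.
$$
The two conditional expectations defining $d_{\alpha,k}$ are obtained by integrating over $\{w_{\alpha''}:\alpha''\ge\alpha\}$. They depend on the other agents' noises only through $c^0_{e^+}$. The true common information $c_{e^+}$ determines whether $S$ occurs, and equals $c^0_{e^+}$ when it does. Hence $\zeta_{\alpha,k}$ is a function of $(x,w_i,c_{e^+})$.

Assume by symmetry that $e\le e_{k'}(\alpha')$. The pair $(x,w_i)$ is $\mathcal F_{\alpha'}$-measurable, and on $S_{\alpha',k'}$ the variable $c_{e^+}$ agrees with an $\mathcal F_{\alpha'}$-measurable variable. Applying (C.2) for $(\alpha',k')$, and then (b), gives
$$
\mathbb E[\zeta_{\alpha',k'}\zeta_{\alpha,k}]=\mathbb E[w_{\alpha'}\zeta_{\alpha,k}]=0.\qquad ∎
$$

### C-B A Bound over All Agents, Times, and Scales

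**Lemma C.2.** For any integer $\ell\ge1$ and any deterministic vectors $v_{\alpha,k}\in\operatorname{range}P_{\alpha,k}$,
$$
\mathbb E\Big|\sum_{k=1}^\ell\sum_\alpha v_{\alpha,k}\zeta_{\alpha,k}\Big|^2\le2^9\ell\sum_{k=1}^\ell\delta_k\sum_\alpha|v_{\alpha,k}|^2.
$$

*Proof.* By Lemma C.1(c), it suffices to treat one agent $i$. We may also treat one scalar coordinate of the vector sum at a time. Suppose that this coordinate lies in time block $h$. Its coefficients, still denoted $v_{\alpha,k}$, vanish outside
$$
I_k=\{\alpha:i(\alpha)=i,\ t(\alpha)\le h\le e_k(\alpha)\}.
$$
By monotonicity, $I_k$ is a set of consecutive coordinates. We discard scales for which it is empty.

All windows indexed by $I_k$ contain $h$. Their union $\mathcal T_k$ is therefore covered by the first and last windows, which gives
$$
\sum_{t\in\mathcal T_k}p_{i,t}\le2\delta_k. \tag{C.3}
$$
Put $\sigma_k^2=\sum_\alpha v_{\alpha,k}^2$.

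*The contribution of messages.* Let $B_k$ be the event that $i$ speaks during $\mathcal T_k$, so $\mathbb P(B_k)\le2\delta_k$. Let $M_k$ be the largest absolute partial sum of $(v_{\alpha,k}w_\alpha)_{\alpha\in I_k}$.

For each outcome, the indices $\alpha\in I_k$ for which $S_{\alpha,k}$ holds are consecutive. Indeed, silence on $[t(\alpha),h]$ is preserved when $\alpha$ increases, and silence on $[h,e_k(\alpha)]$ is preserved when $\alpha$ decreases. Hence
$$
\Big|\sum_\alpha v_{\alpha,k}w_\alpha\mathbf 1_{S_{\alpha,k}^c}\Big|\le3M_k\mathbf 1_{B_k}.
$$

The Gaussian maximal inequality gives $\mathbb P(M_k^2>u\sigma_k^2)\le2\exp(-u/2)$. For $j\le\ell$, it follows that
$$
\mathbb E[M_k^2\mathbf 1_{B_j}]\le\sigma_k^2\int_0^\infty\min\{2\delta_j,2\exp(-u/2)\}\,du=4(1+j\ln2)\delta_j\sigma_k^2\le7\ell\delta_j\sigma_k^2.
$$
Expand the square and apply Cauchy–Schwarz to each term, using $j=\max(k,k')$. This yields
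$$
\mathbb E\Big(\sum_k3M_k\mathbf 1_{B_k}\Big)^2\le63\ell\sum_{k,k'}\delta_{\max(k,k')}\sigma_k\sigma_{k'}\le378\ell\sum_k\delta_k\sigma_k^2. \tag{C.4}
$$
The last step uses $\delta_{\max(k,k')}=2^{-|k-k'|/2}\sqrt{\delta_k\delta_{k'}}$ and $\sum_{j\in\mathbb Z}2^{-|j|/2}<6$.

*The contribution of silence.* Fix $k$. For $\alpha\in I_k$, let
$$
X_\alpha^-=\mathbb P(S_{\alpha,k}\mid\mathcal F_\alpha),\qquad X_\alpha^+=\mathbb P(S_{\alpha,k}\mid\mathcal F_\alpha,w_\alpha).
$$
Given $\mathcal F_\alpha$ and $S_{\alpha,k}$, the law of $w_\alpha$ has density $X_\alpha^+/X_\alpha^-$ relative to the standard normal law. The squared mean of any law is at most twice its relative entropy with respect to the standard normal. This follows from the variational formula for entropy applied to linear functions. Therefore
$$
\mathbb Ed_{\alpha,k}^2\le2\,\mathbb E\Big[X_\alpha^+\ln\frac{X_\alpha^+}{X_\alpha^-}\Big]=2\,\mathbb E[\varphi(X_\alpha^+)-\varphi(X_\alpha^-)], \tag{C.5}
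$$
where $\varphi(u)=u\ln u-u+1$. On $[0,1]$, this function is decreasing and satisfies $0\le\varphi(u)\le1-u$.

Let $\alpha'$ be the successor of $\alpha$ in $I_k$. Then $\mathcal F_{\alpha'}$ is generated by $\mathcal F_\alpha$ and $w_\alpha$. Let $A_\alpha$ be the event that $i$ speaks during $[t(\alpha),t(\alpha')-1]$. This event is $\mathcal F_{\alpha'}$-measurable, and $S_{\alpha',k}\setminus A_\alpha\subseteq S_{\alpha,k}$. Off $A_\alpha$, we thus have $X^-_{\alpha'}\le X^+_\alpha$. Consequently,
$$
\varphi(X_\alpha^+)-\varphi(X_{\alpha'}^-)\le\mathbf 1_{A_\alpha}.
$$
For the last coordinate $\alpha$ of $I_k$, we have $\mathbb E\varphi(X_\alpha^+)\le\mathbb P(S_{\alpha,k}^c)$.

The intervals defining the $A_\alpha$, together with the last window, partition $\mathcal T_k$. Summing (C.5) and using (C.3) gives
$$
\sum_{\alpha\in I_k}\mathbb Ed_{\alpha,k}^2\le4\delta_k.
$$
Cauchy–Schwarz over $k$ and then over $\alpha$ now yields
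$$
\mathbb E\Big(\sum_{k,\alpha}v_{\alpha,k}d_{\alpha,k}\Big)^2\le4\ell\sum_k\delta_k\sigma_k^2. \tag{C.6}
$$
Combine (C.4) and (C.6), noting that $(\sqrt{378}+2)^2<2^9$. ∎

### C-C Completing the Proof

**Step 1: Testing the linear gains.** Put $k_0=15$, so that $2^9k_0\delta_{k_0}\le1/4$. Let $\tilde F$ have columns $\tilde F_\alpha=P_{\alpha,k_0}F_\alpha$.

Take any $\ell\ge k_0$ and any $v_{\alpha,k}\in\operatorname{range}P_{\alpha,k}$ for $k_0\le k\le\ell$. Put $\zeta=\sum_{\alpha,k}v_{\alpha,k}\zeta_{\alpha,k}$. By Lemma C.1(a),
$$
\sqrt\gamma\sum_{\alpha,k}\langle v_{\alpha,k},z_\alpha\rangle=\mathbb E\langle\zeta,Ga\rangle=\mathbb E\langle\zeta,R\rangle-\mathbb E\langle\zeta,Fy\rangle.
$$

For $\alpha'\ge\alpha$, we have $F_{\alpha'}\in V_{t(\alpha')}$ and $e_{k_0}(\alpha')\ge e_k(\alpha)$. Hence
$$
F_{\alpha'}-\tilde F_{\alpha'}\in W_{\alpha',e_{k_0}(\alpha')+1}\subseteq W_{\alpha,e_k(\alpha)+1},
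$$
and this last space is orthogonal to $v_{\alpha,k}$. By Lemma C.1(b), neither $x$ nor any other coordinate of $w$ contributes to the term indexed by $(\alpha,k)$. It follows that
$$
\mathbb E\langle\zeta,Fy\rangle=\sqrt\gamma\,\mathbb E\langle\zeta,\tilde Fw\rangle.
$$
Writing $f=\sqrt\gamma\,|\tilde F|$, Cauchy–Schwarz and Lemma C.2 give
$$
\sqrt\gamma\,\Big|\sum_{\alpha,k}\langle v_{\alpha,k},z_\alpha\rangle\Big|\le(\sqrt D+f)\Big(2^9\ell\sum_{\alpha,k}\delta_k|v_{\alpha,k}|^2\Big)^{1/2}. \tag{C.7}
$$

**Step 2: Bounding $f$.** Apply (C.7) with $\ell=k_0$ and $v_{\alpha,k_0}=\tilde F_\alpha$. Since $|\tilde F|^2=\langle\tilde F,F\rangle=\langle\tilde F,T-z\rangle$, equation (C.1) gives
$$
f^2\le f\sqrt D+\tfrac12f(\sqrt D+f).
$$
Thus $f\le3\sqrt D$.

**Step 3: Bounding the gains at all scales.** Let $\ell\ge k_0$ be the least integer with $2^{13}\ell\,2^{-\ell}\kappa\le\varepsilon^2$. Then $\ell\le C\log(2\kappa/\varepsilon)$. Define
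$$
z_{\alpha,k}=(P_{\alpha,k}-P_{\alpha,k+1})z_\alpha\quad(k_0\le k<\ell),\qquad z_{\alpha,\ell}=P_{\alpha,\ell}z_\alpha,
$$
and put $\Omega=\sum_{\alpha,k}|z_{\alpha,k}|^2/\delta_k$.

Each $z_{\alpha,k}$ is an orthogonal projection of $z_\alpha$. Taking $v_{\alpha,k}=z_{\alpha,k}/\delta_k$ in (C.7) therefore gives $\sqrt\gamma\,\Omega\le4\sqrt D\,(2^9\ell\,\Omega)^{1/2}$. Hence
$$
\gamma\Omega\le2^{13}\ell D. \tag{C.8}
$$

**Step 4: Constructing the feasible point.** Set
$$
z'_\alpha=z_\alpha-z_{\alpha,\ell},\qquad q_{\alpha,t}=\min\Big\{1,\ r\sum_{h=t(\alpha)}^tp_{i(\alpha),h}\Big\}.
$$
The triple $(rp,q,z')$ is feasible. By (C.8) and the choice of $\ell$,
$$
\mathbb E|(z-z')y|^2\le\kappa\gamma\,\delta_\ell\,\Omega\le\varepsilon^2D.
$$
Together with (C.1), this proves $L(z')\le(1+\varepsilon)^2D$.

The terms of $N(q,z')$ fall into three cases.

- If $t\le e_\ell(\alpha)$, then $\Delta_{\alpha,t}z'_\alpha=0$.
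- If $t>e_{k_0}(\alpha)$, then $\sum_{h=t(\alpha)}^tp_{i(\alpha),h}>2^{-15}$, so $q_{\alpha,t}=1$.
- If $e_{k+1}(\alpha)<t\le e_k(\alpha)$ for some $k_0\le k<\ell$, then this sum exceeds $\delta_k/2$, so $1/q_{\alpha,t}-1\le2/(r\delta_k)$.

Only the third case contributes. Consequently,
$$
\gamma N(q,z')\le\frac{2\gamma\Omega}{r}\le\frac{2^{14}\ell D}{r}\le\frac{C\log(2\kappa/\varepsilon)}rD.\qquad ∎
$$
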